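# On the Bias of Recurrent Networks for Two-Layer Basis Pursuit: Lower Bounds for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Layer ISTA (ML-ISTA) addresses two-layer Basis Pursuit with a recurrent network whose only state is the deepest code. Its fixed points are guaranteed to be optimal up to a bias proportional to the step size. We show that training a small network of this kind cannot remove the bias.

Consider dictionaries whose dimensions are all of order $d$, and a weight-tied ReLU cell with arbitrary real weights, depth $\ell$, width $N$ and $s$ extra state variables. Suppose that the cell has a fixed point for each signal and that $(\ell+1)(s+1)\log(N+1)$ is below a small multiple of $d$. Then, for almost every pair of dictionaries, some of its fixed points are not optimal. If the cell is nonexpansive, its bias is at least proportional to its step size, and its worst-case objective error after $k$ unfoldings is at least $c/k$, even if it is retrained for each $k$.

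When the product of the dictionaries is injective, ML-ISTA attains $O(\log k/k)$, while a cell with $O(d)$ extra state variables converges linearly. The constant $c$ is not explicit for generic dictionaries. We also construct rational dictionaries for which it is inverse polynomial in $N$ when $\ell$ and $s$ are fixed.

## 1 Introduction

Sparse modeling describes a signal as a combination of a few atoms of a dictionary. The coefficients are commonly estimated by Basis Pursuit, an $\ell_1$-penalized least squares problem. The Iterative Soft Thresholding Algorithm (ISTA) [4] solves it by repeating a single network layer. This recurrent network stores only the current code, and its fixed points are exactly the minimizers.

In the multi-layer sparse model [2, 3], the code has a sparse representation of its own. Sulam, Aberdam, Beck and Elad [1] introduced the corresponding convex pursuit. For $D_1\in\mathbb R^{n\times m_1}$, $D_2\in\mathbb R^{m_1\times m_2}$ and $\lambda_1,\lambda_2>0$, it reads

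$$
(P):\qquad \min_\gamma\ F_y(\gamma)=\tfrac12\|y-D_1D_2\gamma\|^2+\lambda_1\|D_2\gamma\|_1+\lambda_2\|\gamma\|_1 .
$$

Their ML-ISTA also stores only $\gamma$, but its fixed points need not solve $(P)$. Their main theorem bounds the resulting bias by a multiple of the step size, so accuracy is bought with slow progress. They also train a variant with free weights, ML-LISTA, in the spirit of [5]. They leave open the convergence rate, and ask why the learned variant brings no further benefit in their experiments.

Could better weights, or a larger network, remove the bias? The closest impossibility results concern operator splitting. Ryu [6] proved that a sum of three monotone operators has no exact resolvent splitting without a larger state. The minimal state has since been studied for schemes that call each resolvent once [7, 8, 9]. These results treat the operators as black boxes and require one scheme to work for all of them. They do not constrain weight matrices fitted to a given pair of dictionaries. The same is true of oracle lower bounds such as [10], which also let the dimension grow with the number of iterations.

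Lower bounds for ReLU networks do allow fitted weights. Several count the linear pieces of specially built functions [11, 12], and others restrict the weights to integers or certain fractions [13, 14]. Nearest to our method is the work of Krishnan and Mossel [15]. They allow arbitrary real weights and bound the dimension over $\mathbb Q$ of the values of a feed-forward network, an argument reminiscent of [16]. It concerns exact evaluation of a prescribed function. Here only the fixed points are prescribed, auxiliary variables are free, and we need a bound that survives approximation.

In this work we obtain such a bound by counting valuations of ratios of slopes. We show that, for almost every pair of dictionaries of comparable dimensions, an unbiased cell must have large depth, large memory or exponential width. Below this threshold, the bias term of [1] has the optimal order among nonexpansive cells. If moreover $D_1D_2$ is injective, learning such a cell improves the worst-case rate of ML-ISTA by at most a logarithmic factor. We also treat convolutional dictionaries, give an example with an explicit constant, and construct networks that match the width and memory bounds in stated regimes.

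## 2 Recurrent Solvers for Two-Layer Basis Pursuit

Unmarked norms are Euclidean or spectral. Put $m=m_1+m_2$ and

$$
X=D_1D_2\ne0,\qquad A=\begin{bmatrix}\lambda_1D_2\\ \lambda_2I\end{bmatrix}\in\mathbb R^{m\times m_2},\qquad \operatorname{gap}_y(\gamma)=F_y(\gamma)-\min F_y .
$$

The rows of $A$ are denoted by $a_i^T$. Define

$$
\mathcal B=\{v:\|Av\|_1\le1\},\qquad \phi(y)=\max_{v\in\mathcal B}\langle y,Xv\rangle,\qquad \mathcal K=\{y:\phi(y)\le1\}.
$$

The polyhedron $\mathcal K$ consists of the signals for which the zero code is optimal. Signals range over a fixed closed ball $\mathcal Y$ of radius $Y$, centered at the origin, whose interior contains $\mathcal K\cap\operatorname{range}X$.

### 2.1 Cells

A *cell of size* $(\ell,N,s)$ is a ReLU network that maps a state $h=(\gamma,u)\in\mathbb R^{m_2}\times\mathbb R^s$ and a signal $y$ to a new state $h^+=\Psi_y(h)$. It has $\ell$ hidden layers of at most $N$ units, where $N\ge m_2+s$, and an affine output layer. All skip connections are allowed. The weights and biases are arbitrary reals, and may depend in any way on the dictionaries and penalties. We call $s$ the *memory* and write

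$$
W=(N+1)^{(\ell+1)(s+1)} .
$$

Let $\operatorname{clip}_\lambda$ be the projection onto the cube of half-side $\lambda$, and let $\mathcal T_\lambda=I-\operatorname{clip}_\lambda$ be soft thresholding. The ML-ISTA update with step sizes $\mu$ and $t$ can be written as

$$
\begin{aligned}
w&=\operatorname{clip}_{\lambda_1}\!\big(D_2\gamma/\mu-D_1^T(X\gamma-y)\big),\\
G&=D_1^T(X\gamma-y)+w,\qquad
\gamma^+=\mathcal T_{t\lambda_2}(\gamma-tD_2^TG).
\end{aligned}\tag{1}
$$

Both ML-ISTA and ML-LISTA are cells of size $(2,\,2\max(m_1,m_2),\,0)$.

Each cell comes with a box $\mathcal H=\{h:\|h\|_\infty\le R\}$, where $0<R\le\infty$. We use the following terms.

- The cell is *admissible* if $\Psi_y$ has a fixed point in $\mathcal H$ for every $y\in\mathcal Y$.
- It is *exact* if it is admissible and all these fixed points have $\operatorname{gap}_y(\gamma)=0$.
- It is $\Lambda$-*stable*, for $\Lambda\ge1$, if every iterate of $\Psi_y$ is $\Lambda$-Lipschitz for every $y\in\mathcal Y$. Nonexpansive cells are $1$-stable.

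Writing $h^k=(\gamma^k,u^k)$ for the state after $k$ unfoldings, we set

$$
E_k=\sup_{y\in\mathcal Y,\ h^0\in\mathcal H}\operatorname{gap}_y(\gamma^k).
$$

Finally, a cell has *bias $b$ at step $t\in(0,1]$* if

$$
\operatorname{gap}_y(\gamma^+)\le\frac1t\|h^+-h\|+b\qquad\text{for all }h\in\mathcal H,\ y\in\mathcal Y. \tag{2}
$$

This is the form of the main theorem of [1], after a constant is absorbed into $t$. For $t$ proportional to $\mu$, that theorem gives $b=O(t)$. Its bounded-domain assumption can be met by clipping $\gamma^+$ to a box, at the cost of two more units per coordinate.

**Definition 2.1.** Let $c>0$. Problem $(P)$ is *$c$-hard* for the size $(\ell,N,s)$ if every admissible cell of that size has the following properties, for all $\Lambda\ge1$ and $k\ge1$.

- **(H1)** It is not exact.
- **(H2)** If it is $\Lambda$-Lipschitz in the state and satisfies (2), then $b\ge ct/\Lambda$.
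- **(H3)** If it is $\Lambda$-stable, then $E_k\ge c/(\Lambda^2k)$.
- **(H4)** If it is $\Lambda$-stable and $s=0$, then the iterates started at $\gamma^0=0$ satisfy
$$\sup_{y\in\mathcal Y}\max\{\operatorname{gap}_y(\gamma^k),\operatorname{gap}_y(\gamma^{k+1})\}\ge c/(\Lambda^2k).$$

The constant $c$ is the same for all weights and all boxes. In particular, the cell may be chosen anew for each $k$ or $t$.

### 2.2 Towards a Lower Bound

At $\gamma=0$, the update (1) returns $t\,\mathcal T_{\lambda_2}(D_2^T\mathcal T_{\lambda_1}(D_1^Ty))$. The set of signals for which ML-ISTA stays at zero is therefore independent of the step sizes, and tuning them cannot bring it closer to $\mathcal K$.

To extend this observation to a general cell, define for $\theta\ge0$ the *stall set*

$$
\mathcal Z_\theta=\{y:\ \|\Psi_y(0,u)-(0,u)\|_\infty\le\theta\ \text{ for some }u\text{ with }\|u\|_\infty\le R\}.
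$$

We say that a set *$\delta$-resolves* $\mathcal K$ if it contains every $y\in\mathcal Y$ with $\phi(y)\le1-\delta$ and no $y\in\mathcal Y$ with $\phi(y)\ge1+\delta$. A cell that cannot separate these two classes must either move too far on the first or too slowly on the second. The next lemma makes this precise. All proofs are given in Section 4.

**Lemma 2.2.** Let $0<\delta<1$, and suppose that no stall set of a cell of size $(\ell,N,s)$ $\delta$-resolves $\mathcal K$. Then $(P)$ is $c$-hard for this size, with

$$
c=\frac{g}{1+\kappa+\Gamma\kappa},\qquad g=\frac{\delta^2\lambda_2^2}{2\|X\|^2},\qquad \kappa=\frac{2\sqrt N}{\delta\lambda_2},\qquad \Gamma=Y\|X\| .
$$

### 2.3 Lower Bounds

We call a collection of reals *generic* if it is algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density. Our main result is the following.

**Theorem 2.3.** Let the entries of $D_1$ and $D_2$ be generic, let $\lambda_1,\lambda_2>0$ be arbitrary, and let $r=\min(n,m_1,m_2)\ge2$. If

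$$
m_1^2\,W^2<\binom{m_1+m_2}{r-1}\Big/\binom{m_2-1}{r-1}, \tag{3}
$$

then $(P)$ is $c$-hard for the size $(\ell,N,s)$, for some $c>0$. The right-hand side of (3) is at least $(1+m_1/m_2)^{r-1}$.

For example, the synthetic experiments of [1] use Gaussian dictionaries with $(n,m_1,m_2)=(50,70,60)$. The right-hand side of (3) is then about $2.9\cdot10^{25}$. The theorem covers every memoryless cell with two hidden layers of up to $4000$ units, whereas ML-ISTA has width $140$.

The conclusion is not confined to transcendental data. The function $\phi$ depends continuously on the dictionaries, uniformly on $\mathcal Y$. Hence the hypothesis of Lemma 2.2, which our proof establishes, persists with $\delta/2$ in a neighborhood of each generic pair.

Convolutional matrices have repeated and zero entries, and require a separate statement.

**Theorem 2.4.** Let $D_2$ be a one-dimensional circular convolution of stride one on $d\ge2$ positions, with $p$ output channels and generic filters of a common length between $2$ and $d$. Let $D_1$ be any matrix for which $X$ is injective, and let $\lambda_1,\lambda_2>0$. If

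$$
W^2<\binom{d+p-2}{p-1},
$$

then $(P)$ is $c$-hard for the size $(\ell,N,s)$, for some $c>0$. The cells need not be convolutional.

In both theorems, $c$ depends on the problem, on $\mathcal Y$ and on the size. Our proof gives no estimate for it, and it may be very small. For suitably chosen dictionaries it can be bounded.

**Theorem 2.5.** There is an absolute constant $c_0>0$ with the following property. For every $d\ge1$ there is an explicit instance with $(n,m_1,m_2)=(2,d+2,2d+1)$, rational entries of $O(d)$ bits and $Y=40d$, which is $c_0W^{-23}$-hard for every size with $6W^3\le2^d$.

## 3 Networks that Meet the Bounds

We first compare (H3) with ML-ISTA itself.

**Proposition 3.1.** For $\mu\le\|D_1\|^{-2}$ and $t=\mu/(4\|D_2\|^2)$, ML-ISTA is nonexpansive. If $X$ is injective and $R$ is finite and large enough, it is admissible and

$$
E_k\le C\big(\mu+e^{-\mu k/C}\big),
$$

with $C$ independent of $\mu$ and $k$.

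Taking $\mu=C\log k/k$ and applying Theorem 2.3 gives the following.

**Corollary 3.2.** Let the dictionaries be generic with $n,m_1\ge m_2\ge2$, and fix a large finite $R$. Consider a size $(\ell,N,0)$ that satisfies (3), with $\ell\ge2$ and $N\ge2m_1$. For large $k$, the infimum of $E_k$ over admissible nonexpansive cells of this size lies between $c/k$ and $C'\log k/k$. ML-ISTA attains the upper bound.

This is a worst-case counterpart of the observation in [1] that ML-LISTA does not outperform ML-ISTA. It concerns the objective of $(P)$, and makes no statement about classification accuracy.

With enough memory or width, the obstruction disappears. Part (a) below is the classical dual projected gradient method (see [19]), and is included for comparison.

**Proposition 3.3.**

(a) If $X$ is injective and $R$ is finite and large enough, there is an exact cell of size $(1,2m,m)$ that is $\Lambda$-stable for some $\Lambda$ and has $E_k\le Ce^{-k/C}$.

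(b) For all dictionaries and $R=\infty$, there is an exact cell of size $(2,2m,m_2)$.

(c) For all dictionaries and $R=\infty$, there is an exact cell of size $(2,N,0)$ with $N\le4(m+1)^2(em/m_2)^{2m_2}$.

Parts (b) and (c) assert exactness only, not convergence. Taking logarithms in (3) shows that they match (H1).

**Corollary 3.4.** Fix $\ell\ge2$ and $\varepsilon>0$. Let the dictionaries be generic, with $n,m_1\ge m_2$ and $m_2$ large.

(a) The least width of an exact memoryless cell of depth $\ell$ is $(1+m_1/m_2)^{\Theta(m_2)}$.

(b) If $m_1\ge m_2^{1+\varepsilon}$, the least memory of an exact cell of depth $\ell$ and width at most $m_1^C$ is $\Theta(m_2)$, for each fixed $C\ge2$.

For a single dictionary, ISTA is an exact memoryless cell of linear width. Thus the second $\ell_1$ penalty raises the required width from linear to exponential.

## 4 Proofs of Main Theorems

We will use three elementary facts.

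- If $v=\sum_j\alpha_jv_j$ is a convex combination of points of $\mathcal B$ and $\|Av\|_1=1$, then equality holds in the triangle inequality. Therefore
$$|a_i^Tv|=\sum_j\alpha_j|a_i^Tv_j|\quad\text{for every }i. \tag{4}$$
- The vertices of $\mathcal B$ are its boundary points that are orthogonal to $m_2-1$ independent rows of $A$. This follows from (4) and from the linearity of $\|A\cdot\|_1$ on each region cut out by the hyperplanes $a_i^\perp$.
- By polarity within $\operatorname{range}X$, the vertices of $X\mathcal B$ are the facet normals of $\mathcal K$. Every facet meets $\operatorname{range}X$, and hence the interior of $\mathcal Y$.

### 4.1 Proof of Lemma 2.2

We have $\|A\gamma\|_1\ge\lambda_2\|\gamma\|$ and

$$
F_y(\gamma)-F_y(0)=\tfrac12\|X\gamma\|^2-\langle y,X\gamma\rangle+\|A\gamma\|_1 .
$$

Consequently,

$$
\phi(y)\le1-\delta\quad\Longrightarrow\quad\operatorname{gap}_y(\gamma)\ge\delta\lambda_2\|\gamma\|. \tag{5}
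$$

If $\phi(y)\ge1+\delta$, choose $v\in\mathcal B$ with $\langle y,Xv\rangle\ge1+\delta$. For $\alpha\ge0$,

$$F_y(\alpha v)-F_y(0)\le\alpha^2\|X\|^2/(2\lambda_2^2)-\alpha\delta,$$

and the minimum of the right-hand side is $-g$. Also $F_y(\gamma)\ge F_y(0)-\Gamma\|\gamma\|$ for $y\in\mathcal Y$. So, for $y\in\mathcal Y$,

$$
\phi(y)\ge1+\delta\quad\Longrightarrow\quad\operatorname{gap}_y(\gamma)\ge g-\Gamma\|\gamma\|. \tag{6}
$$

Suppose that the cell is $\Lambda$-Lipschitz, and that for each $y\in\mathcal Y$ it has a fixed point $(\bar\gamma,\bar u)\in\mathcal H$ with gap at most $b$. When $\phi(y)\le1-\delta$, (5) gives

$$
\|\Psi_y(0,\bar u)-(0,\bar u)\|\le(\Lambda+1)\|\bar\gamma\|\le\theta:=\frac{2\Lambda b}{\delta\lambda_2}.
$$

All such signals lie in $\mathcal Z_\theta$. Since $\mathcal Z_\theta$ does not $\delta$-resolve $\mathcal K$, there are $y\in\mathcal Y$ and $h^0=(0,u)\in\mathcal H$ with

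$$
\phi(y)\ge1+\delta,\qquad\|h^1-h^0\|\le\sqrt N\,\theta=\kappa\Lambda b. \tag{7}
$$

*(H1).* Every cell is Lipschitz. For an exact cell we may take $b=0$. Then $h^0$ is a fixed point with gap at least $g$, a contradiction.

*(H2).* By (2), fixed points in $\mathcal H$ have gap at most $b$. Combining (2), (6) and (7) gives $g-\Gamma\kappa\Lambda b\le\kappa\Lambda b/t+b$. As $t\le1\le\Lambda$, this yields $b\ge ct/\Lambda$.

*(H3).* We may assume that $b=E_k$ is finite. A fixed point in $\mathcal H$ is an allowed initial state, so its gap is at most $b$. Stability and (7) give $\|\gamma^k\|\le k\Lambda\|h^1-h^0\|\le k\kappa\Lambda^2b$. By (6), $b\ge g-\Gamma k\kappa\Lambda^2b$, and so $b\ge c/(\Lambda^2k)$.

*(H4).* Let $b$ be the supremum in the statement. For $y\in\mathcal Y$ with $\phi(y)\le1-\delta$, (5) gives $\|\Psi_y(0)\|\le\|\gamma^{k+1}\|+\Lambda\|\gamma^k\|\le\theta$. Hence (7) holds with $h^0=0$, and we conclude as for (H3). ∎

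### 4.2 The Boundary of a Stall Set

Fix a basis $e_1,\dots,e_n$ of $\mathbb R^n$ and write $y=\sum_iy_ie_i$. A cell is also a network of the same size in the coordinates $y_i$. Pad each hidden layer to $N$ units, and let $\omega$ denote the vector of edge weights.

**Lemma 4.1.** For each size there are $\mathbb Q$-vector spaces $V_1,V_2\subset\mathbb Q[\omega]$ of dimension at most $W$, and a finite list of vectors $P\in\mathbb Q[\omega]^n$ with $P_1\in V_1$ and $P_2\in V_2$, such that the following holds. The boundary of every stall set is covered by hyperplanes

$$\textstyle\sum_iP_i(\omega)\,y_i=\text{const},\qquad P(\omega)\ne0,$$

with at most one hyperplane for each entry of the list. If $n=2$, at most $W^3$ of them are needed.

*Proof.* Set $\gamma=0$ and fix an activation pattern, declaring each hidden unit active or inactive. Consider the pairs $(u,y)$ that obey the corresponding weak sign conditions and the constraints defining $\mathcal Z_\theta$. They form a polyhedron $\{Bu+Cy\le f\}$ with at most $(\ell+4)N$ inequalities. The stall set is the union of the projections of these polyhedra.

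An entry of $B$ or $C$ in the column of a given input is an integer combination of monomials, one for each directed path starting at that input. The monomial is the product of the weights on the path, and equals $1$ for the empty path. A path selects at most one node from each of $\ell+1$ layers, so there are at most $(N+1)^{\ell+1}$ monomials per input. Let $V_i$ be the span of the products of one such monomial for each of $u_1,\dots,u_s,y_i$. Then $\dim V_i\le W$.

By Farkas' lemma, the projection is defined by the inequalities $\alpha^TCy\le\alpha^Tf$, where $\alpha$ runs over the extreme rays of $\{\alpha\ge0:\alpha^TB=0\}$. If $I$ is the support of an extreme ray, the left kernel of $B_I$ is one-dimensional. So $I$ determines the ray, and $B_I$ has a set $J$ of $|I|-1\le s$ independent columns. By Cramer's rule, $\alpha^TC$ is a nonzero multiple of the vector with entries

$$
P_i=\det[\,B_{I,J}\ \ C_{I,i}\,].
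$$

Expanding the determinant shows that $P_i\in V_i$ for $i=1,2$. We list these vectors over all patterns and all pairs $(I,J)$. The boundary of a finite union of polyhedra is covered by those defining hyperplanes that have nonzero normals. This proves the first claim.

Now let $n=2$. Each layer cuts a full-dimensional polyhedron in $\mathbb R^{s+2}$ into at most $(N+1)^{s+2}$ full-dimensional ones. So $(N+1)^{\ell(s+2)}$ patterns suffice to cover all pairs $(u,y)$. Each has at most

$$((\ell+4)N+1)^{s+1}\le(N+1)^{(\ell+3)(s+1)}$$

sets $I$. The product of the two counts is at most $W^3$. ∎

### 4.3 Counting Valuations

A normal vector is determined only up to scale, so we work with ratios of its coordinates. Call a finite family of nonzero elements of a field of characteristic zero *separated* if it has an ordering $\rho_1,\dots,\rho_M$ with this property: every polynomial over $\mathbb Q$ that vanishes at

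$$(\rho_2/\rho_1,\ \dots,\ \rho_M/\rho_{M-1})$$

has zero constant term.

**Lemma 4.2.**

(a) Let $\rho_1,\dots,\rho_M$ be rational functions over $\mathbb Q$, whose numerators and denominators are nonzero at real points $x^k$. Suppose that $\rho_{j+1}(x^k)/\rho_j(x^k)\to0$ for every $j$, or that the values $\rho_j(x^k)$ converge to a separated family of reals. Then the functions $\rho_j$ are separated.

(b) Suppose that $p_j/q_j$, $1\le j\le M$, are separated, where $p_j\in V_1$ and $q_j\in V_2$ for $\mathbb Q$-subspaces $V_1,V_2$ of the field. Then $M\le\dim V_1\cdot\dim V_2$.

*Proof.* (a) Evaluate a polynomial relation among the consecutive quotients at $x^k$ and pass to the limit. In the first case the polynomial vanishes at the origin. In the second case, with the ordering of the limit family, it vanishes at the quotients of that family and hence at the origin.

(b) Let $\tau_j$ be the consecutive quotients. By separation, $\tau_j\mapsto0$ defines a ring homomorphism $\mathbb Q[\tau_1,\dots,\tau_{M-1}]\to\mathbb Q$. Its kernel is a prime ideal containing every $\tau_j$.

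We apply Chevalley's extension theorem [20, Theorem 10.2]: given a subring of a field and a prime ideal of that subring, the field has a valuation that is nonnegative on the subring and positive on the ideal. The resulting valuation $\nu$ vanishes on $\mathbb Q\setminus\{0\}$ and satisfies $\nu(\tau_j)>0$. Hence the $M$ values $\nu(p_j)-\nu(q_j)$ are distinct.

Nonzero elements with distinct valuations are linearly independent over $\mathbb Q$, since the term of least valuation cannot cancel. So $\nu$ takes at most $\dim V_i$ values on $V_i\setminus\{0\}$, which gives the bound. ∎

**Lemma 4.3.** Suppose that $\mathcal K$ has facet normals $z_1,\dots,z_M$ with $M>W^2$. Suppose also that, for some independent $e_1,e_2\in\mathbb R^n$, the ratios $\langle e_1,z_j\rangle/\langle e_2,z_j\rangle$ are defined and separated. Then there is $\delta\in(0,1)$ such that no stall set of a cell of size $(\ell,N,s)$ $\delta$-resolves $\mathcal K$.

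*Proof.* Complete $e_1,e_2$ to a basis. Suppose that cells with weights $\omega^k$ have stall sets that $\delta_k$-resolve $\mathcal K$, with $\delta_k\to0$. Describe the hyperplanes of Lemma 4.1 by unit normals and offsets. Pass to a subsequence along which the same list entries are used, all unit normals converge, and all offsets converge in $[-\infty,\infty]$. The weights need not converge.

Let $y$ lie on the $j$th facet and in the interior of $\mathcal Y$. For large $k$, the segment from $(1-\delta_k)y$ to $(1+\delta_k)y$ meets the boundary of the $k$th stall set. So $y$ lies on one of the finitely many limit hyperplanes. These hyperplanes thus cover a relatively open part of the facet, and one of them must contain the facet.

For the corresponding list entry $P^j$, we get

$$
\frac{P^j_1(\omega^k)}{P^j_2(\omega^k)}\longrightarrow\frac{\langle e_1,z_j\rangle}{\langle e_2,z_j\rangle}.
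$$

By Lemma 4.2(a), the rational functions $P_1^j/P_2^j$ are separated. Part (b) gives $M\le W^2$, a contradiction. ∎

### 4.4 Proof of Theorem 2.3

By genericity, $X$ has rank $r$ and any $m_2$ rows of $A$ are independent. The vertices of $\mathcal B$ are therefore pairs $\pm v_S$, where $S$ is a set of $m_2-1$ rows and $a_i^Tv_S=0$ exactly for $i\in S$.

Lift every vertex of $X\mathcal B$ to a vertex of $\mathcal B$, choosing opposite lifts for opposite vertices. Let $\mathcal F$ be the family of sets $S$ that occur.

*Step 1: there are many facets.* For each proper face of $X\mathcal B$, send the average of its vertices to the average of their lifts. Extend this map linearly over the barycentric subdivision. We obtain an odd continuous map $\sigma$ from the relative boundary of $X\mathcal B$, an $(r-1)$-sphere, into $\mathcal B$. It satisfies $X\sigma(x)=x$, which forces $\|A\sigma(x)\|_1=1$.

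Let $J$ be any set of $r-1$ rows. By the Borsuk–Ulam theorem, some $x$ has $a_i^T\sigma(x)=0$ for all $i\in J$. Since $\sigma(x)$ is a convex combination of lifts, (4) shows that $J\subset S$ for some $S\in\mathcal F$. Counting the sets $J$ gives

$$
|\mathcal F|\ge\binom m{r-1}\Big/\binom{m_2-1}{r-1}=\prod_{j=0}^{r-2}\frac{m-j}{m_2-1-j}\ge\Big(\frac m{m_2}\Big)^{r-1}.
$$

*Step 2: many of them avoid two fixed rows.* For $S\in\mathcal F$ we have $D_2v_S\ne0$. If this vector has just one nonzero entry, then $Xv_S$ is parallel to a column of $D_1$. This happens for at most $m_1$ members of $\mathcal F$. Every other member omits at least two of the first $m_1$ rows.

By (3), $|\mathcal F|>m_1+\binom{m_1}2W^2$. So more than $W^2$ members omit the same two rows, which we relabel as $1$ and $2$. For these members put

$$\rho_S=(Xv_S)_1/(Xv_S)_2 .$$

Up to scale, $v_S$ is the cofactor vector of the rows of $[D_2;I]$ in $S$. Thus $\rho_S$ is given by a quotient of polynomials over $\mathbb Q$ in the dictionary entries.

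*Step 3: these ratios are separated.* We evaluate the quotients at special dictionaries. For $0<\tau<1$, take the distinct nodes

$$
x_1=0,\qquad x_2=1,\qquad x_i=\frac{\tau^{2^i}}{\tau^{2^i}-1}\quad(3\le i\le m).
$$

Identify $\mathbb R^{m_2}$ with the polynomials of degree less than $m_2$ through their values at the last $m_2$ nodes. Let row $i$ of $D_2$ be evaluation at $x_i$. Then row $i$ of $[D_2;I]$ is evaluation at $x_i$ for every $i\le m$. Let the first two rows of $D_1$ be the first two coordinate vectors.

The cofactor vector of $S$ is now a nonzero multiple of the polynomial $\prod_{i\in S}(\xi-x_i)$. Hence

$$
\rho_S=\prod_{i\in S}\frac{x_i}{x_i-1}=\tau^{\sum_{i\in S}2^i}.
$$

The exponents are distinct. Order the sets by exponent and let $\tau\to0$. Lemma 4.2(a) shows that the rational functions $\rho_S$ are separated.

Evaluation at a generic point is an embedding of fields, so their values at the given dictionaries are separated too. Lemmas 4.3 and 2.2 complete the proof. ∎

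### 4.5 Proof of Theorem 2.4

Let $\gamma_1,\dots,\gamma_d$ be the entries of the first input channel. Index the rows of $D_2$ by a position $j$ and an output channel $i$.

For each sequence $1\le i_1\le\dots\le i_{d-1}\le p$, let $S$ consist of the rows $(j,i_j)$, $j<d$, and the identity rows of all other input channels. Then $|S|=m_2-1$, and there are $\binom{d+p-2}{p-1}$ such sets.

Specialize the filters so that row $(j,i)$ computes $\gamma_{j+1}-\tau^{d^i}\gamma_j$. The rows in $S$ are then independent, and their cofactor vector $v_S$ satisfies

$$
(v_S)_d/(v_S)_1=\tau^{\sum_jd^{\,i_j}}.
$$

Each channel occurs at most $d-1$ times, so the exponents are distinct by uniqueness of expansion in base $d$. As in Step 3 above, these ratios are separated for generic filters. The rows in $S$ also remain independent, so $v_S$ is proportional to a vertex of $\mathcal B$.

Since $X$ is injective, $Xv_S$ is a facet normal of $\mathcal K$. Injectivity also gives independent $e_1,e_2$ with $\langle e_1,Xv\rangle=v_d$ and $\langle e_2,Xv\rangle=v_1$ for all $v$. Apply Lemmas 4.3 and 2.2. ∎

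### 4.6 Proof of Theorem 2.5

Here we count linear pieces. The instance adapts the folding constructions of Ben-Tal and Nemirovski [17] and Yarotsky [18].

For $x=(\xi_0,\eta,\xi_1,\dots,\xi_d)$, consider the $2d+1$ affine functions

$$
\sigma_j^\pm(x)=\xi_j\pm(\xi_{j-1}-2^{-j})\quad(1\le j\le d),\qquad
\sigma_0(x)=\eta-\sum_{j=0}^d2^{-j}\xi_j .
$$

All of them exceed $1$ at the point $o$ given by $\xi_j=2j$ and $\eta=6$. Let the columns of $D_2$ be the vectors $\nabla\sigma/\sigma(o)$, and set $D_1=[I_2\ 0]$, $\lambda_1=2d$ and $\lambda_2=1$. Then $\|X\|\le2$.

The optimality condition at zero says that $y\in\mathcal K$ exactly when some $x$ satisfies

$$
0\le\sigma(x)\le2\sigma(o)\ \text{ for all }\sigma,\qquad\|x-o-D_1^Ty\|_\infty\le2d. \tag{8}
$$

The first condition implies $|\xi_0|\le2$, $0\le\xi_j\le4j$ for $j\ge1$, and $|\eta-6|\le16$. So $\mathcal K$ lies in the ball of radius $20d$.

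Define $U_d(\xi)=2^{-d}\xi$ and $U_{j-1}(\xi)=2^{1-j}\xi+U_j(|\xi-2^{-j}|)$. By backward induction, the slopes of $U_j$ lie in $[0,2^{1-j}]$. In particular, each $U_j$ is nondecreasing. Nonnegativity of all the $\sigma$ therefore implies $\eta\ge U_0(\xi_0)$, and every $y\in\mathcal K$ satisfies

$$y_2\ge U_0(y_1-2d)-6-2d .$$

For $\xi_0\in[0,1]$, choose $\xi_j=|\xi_{j-1}-2^{-j}|\in[0,2^{-j}]$ and $\eta=U_0(\xi_0)$. All the $\sigma(x)$ then lie in $[0,1]$, and (8) holds for

$$y(\xi_0)=\big(\xi_0+2d,\ U_0(\xi_0)-6-2d\big).$$

Thus $y(\xi_0)\in\partial\mathcal K$. Summing the identities $\xi_{j-1}^2=\xi_j^2+2^{1-j}\xi_{j-1}-4^{-j}$ gives

$$
U_0(\xi_0)=\xi_0^2+\sum_{j=1}^d4^{-j}+\xi_d(2^{-d}-\xi_d).
$$

So $y(\xi)$ is within $4^{-d}$ of a fixed translate of $(\xi,\xi^2)$.

Suppose that a stall set $\delta$-resolves $\mathcal K$. Its boundary meets the segment from $(1-\delta)y(\xi)$ to $(1+\delta)y(\xi)$. By Lemma 4.1, each point of the translated parabolic arc is then within $\varepsilon=20d\delta+4^{-d}$ of one of $W^3$ lines.

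Take $2W^3+1$ values of $\xi$ with spacing $1/(2W^3)$. Three of them, say $\alpha<\beta<\zeta$, are near the same line. Their triangle has area $\frac12(\beta-\alpha)(\zeta-\beta)(\zeta-\alpha)$, and its sides are at most $\sqrt5(\zeta-\alpha)$. Its width is therefore at least $1/(4\sqrt5W^6)$, so $\varepsilon>1/(18W^6)$.

Since $4^{-d}\le1/(36W^6)$, this is impossible for $\delta=1/(720dW^6)$. Lemma 2.2 now gives hardness with a constant of order $\delta^3/(d\sqrt N)$. As $d\le N\le W$, this is at least $c_0W^{-23}$. ∎

### 4.7 Proof of Proposition 3.1

Let $\Delta$ denote differences between two evaluations of (1) with the same signal, and put $\Xi=\|X\Delta\gamma\|^2+\mu\|\Delta w\|^2$. Firm nonexpansiveness of clipping gives

$$
\langle\Delta w,D_2\Delta\gamma\rangle\ge\mu\|\Delta w\|^2+\mu\langle\Delta w,D_1^TX\Delta\gamma\rangle\ge\tfrac\mu2\|\Delta w\|^2-\tfrac12\|X\Delta\gamma\|^2 .
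$$

Hence $\langle\Delta G,D_2\Delta\gamma\rangle\ge\Xi/2$. Also $\|\Delta G\|^2\le2\Xi/\mu$. Since soft thresholding is nonexpansive,

$$
\|\Delta\gamma^+\|^2\le\|\Delta\gamma\|^2-t\,\Xi+2t^2\|D_2\|^2\Xi/\mu=\|\Delta\gamma\|^2-t\,\Xi/2 .
$$

This proves nonexpansiveness. For injective $X$, the update is a contraction with factor at most $e^{-\mu/C}$.

Let $\bar\gamma$ be its fixed point, with associated $w$ and $G$. Then $\bar\gamma$ minimizes

$$
\tfrac12\|y-X\gamma\|^2+\langle w,D_2\gamma\rangle+\lambda_2\|\gamma\|_1,
$$

a strongly convex minorant of $F_y$. As $w$ and $y$ are bounded, $\bar\gamma$ and $G$ are bounded uniformly in $\mu$ and $y\in\mathcal Y$. In particular, the cell is admissible for large $R$.

Moreover, $w$ is a subgradient of $\lambda_1\|\cdot\|_1$ at $D_2\bar\gamma-\mu G$. It follows that

$$
\operatorname{gap}_y(\bar\gamma)\le\lambda_1\|D_2\bar\gamma\|_1-\langle w,D_2\bar\gamma\rangle\le2\lambda_1\mu\|G\|_1=O(\mu).
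$$

The iterates stay in a bounded set, on which the functions $F_y$ are uniformly Lipschitz. The bound on $E_k$ follows. ∎

### 4.8 Proof of Proposition 3.3

A code is optimal exactly when

$$
X^T(y-X\gamma)=A^Tw\quad\text{for some }w\in\partial\|\cdot\|_1(A\gamma). \tag{9}
$$

**(a)** Put $H=X^TX$, $\gamma(u)=H^{-1}(X^Ty-A^Tu)$ and $\tau=\|AH^{-1}A^T\|^{-1}$. Use the cell

$$
u^+=\operatorname{clip}_1(u+\tau A\gamma(u)),\qquad\gamma^+=\gamma(u^+).
$$

Its fixed points are the solutions of (9), with $w=u$. The $u$-update is a projected gradient step for $q(u)=\frac12\|H^{-1/2}(X^Ty-A^Tu)\|^2$ on the unit cube. It is nonexpansive, so the cell is $\Lambda$-stable with $\Lambda=1+\|H^{-1}A^T\|$.

The minimizers of $q$ on the cube form a set $U^*=\{u:\|u\|_\infty\le1,\ A^Tu=A^Tu^*\}$, with value $q^*$. Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, with a constant independent of the right-hand side. Thus $q(u)-q^*\ge\alpha\operatorname{dist}(u,U^*)^2$ on the cube, with $\alpha>0$ independent of $y$.

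The prox-gradient inequality [22, Theorem 10.16] gives

$$2\tau\big(q(u^+)-q^*\big)\le\operatorname{dist}(u,U^*)^2-\operatorname{dist}(u^+,U^*)^2 .$$

The squared distance therefore shrinks by the factor $(1+2\tau\alpha)^{-1}$ at each step. Since $\gamma(\cdot)$ is affine and maps $U^*$ to the minimizer of $F_y$, the bound on $E_k$ follows.

**(b)** Use the cell

$$
w=\operatorname{clip}_1(Au),\qquad
\gamma^+=\gamma+X^T(y-X\gamma)-A^Tw,\qquad
u^+=u+A^T\big(\operatorname{clip}_1(w+A\gamma)-w\big).
$$

At a fixed point, the inner product of $u^+-u$ with $\gamma$ gives

$$\sum_i(A\gamma)_i\big(\operatorname{clip}_1(w_i+(A\gamma)_i)-w_i\big)=0 .$$

Every term is nonnegative, so every term vanishes. Hence $w\in\partial\|\cdot\|_1(A\gamma)$ and (9) holds.

Conversely, let $\gamma$ be optimal. Take the point $w$ of least norm in the unit cube with $A^Tw=X^T(y-X\gamma)$. The constraints are polyhedral, so there is a Lagrange multiplier $u$ with $w=\operatorname{clip}_1(Au)$. By (9), $\langle w,A\gamma\rangle=\|A\gamma\|_1$. So $w$ is a subgradient, and $(\gamma,u)$ is a fixed point.

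**(c)** Discard the zero rows of $A$. Let $v$ range over the vertices of $\mathcal B$, and let $\sigma$ range over the sign vectors of the regions cut out by the hyperplanes $a_i^\perp$. There are at most $2(em/m_2)^{m_2}$ of each.

For each pair $(v,\sigma)$, consider the affine functions

$$
f_0=\langle y-X\gamma,Xv\rangle-\sigma^TAv,\qquad f_i=\sigma_ia_i^T\gamma\quad\text{for those }i\text{ with }\sigma_ia_i^Tv<0 .
$$

If all of them are positive, the directional derivative satisfies $F_y'(\gamma;v)\le-f_0<0$. Conversely, suppose that $F_y'(\gamma;v)<0$, and choose a closed region $\sigma$ that contains $\gamma+\varepsilon v$ for all small $\varepsilon\ge0$. Then $f_0=-F_y'(\gamma;v)>0$, and $f_i\ge-\varepsilon\sigma_ia_i^Tv>0$ for small $\varepsilon>0$.

With indices running over these functions, including $f_0$, set

$$
\psi_{v,\sigma}=\sum_i\Big(f_i-\sum_j(f_i-f_j)_+\Big)_+ .
$$

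Each summand is at most $(\min_jf_j)_+$, with equality at a minimizing index. So $\psi_{v,\sigma}>0$ exactly when all the $f_i$ are positive. Use the cell

$$\gamma^+=\gamma+\sum_{v,\sigma}\psi_{v,\sigma}\,v,$$

which has two hidden layers and the stated width.

An optimal $\gamma$ has no descent direction, so it is fixed. If $\gamma$ is not optimal, some vertex is a descent direction, because $F_y'(\gamma;\cdot)$ is linear on each closed region and each region is a cone generated by vertices. Sublinearity then gives

$$F_y'(\gamma;\gamma^+-\gamma)\le\sum_{v,\sigma}\psi_{v,\sigma}F_y'(\gamma;v)<0,$$

and so $\gamma^+\ne\gamma$. ∎

## 5 Conclusion

For generic dictionaries, the bias of ML-ISTA is shared by every admissible ReLU cell that satisfies the size condition (3), whatever its weights. Among nonexpansive cells of such size, the linear dependence of the bias on the step is optimal. When $D_1D_2$ is injective, the rate of ML-ISTA is optimal up to a logarithm, and carrying dual variables in the state restores linear convergence.

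Our bounds are worst-case over signals. The rate bound does not cover weights or momentum coefficients that change between unfoldings, although (H1) and (H2) apply to the cell underlying ML-FISTA. It remains to remove the logarithmic gap in Corollary 3.2, to estimate $c$ for Gaussian dictionaries, and to determine whether multiplicative gates can replace memory.
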